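\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Nearest matrix with many prescribed eigenvalues:\\ a sharp threshold for random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose entries are independent copies of $x/\sqrt n$, where $x$ is centered, has unit variance and finite moments of all orders, and either is real or satisfies $\E x^2=0$. To a list $\Lambda$ of $k\le n$ complex numbers we attach a radius $R(\Lambda)$, the outer radius of an associated quadrature domain. Fix $\delta,\varepsilon>0$. With high probability, and simultaneously for all lists, the spectral norm distance from $A$ to the complex matrices having $\Lambda$ in their spectrum is at most $n^{-1+\varepsilon}$ if $R(\Lambda)\le1-\delta$, and at least a positive constant if $R(\Lambda)\ge1+\delta$. For complex Gaussian entries the exponent $-1$ is optimal already for one eigenvalue. For an eigenvalue $\lambda$ of multiplicity $k$ the threshold is $|\lambda|+\sqrt{k/n}=1$. The critical window around $R(\Lambda)=1$ is not treated.
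\end{abstract}

\section{Introduction}

Let $A$ be an $n\times n$ matrix and let $\Lambda=(\lambda_1,\ldots,\lambda_k)$ be a list of $k\le n$ complex numbers, possibly with repetitions. Put $q_\Lambda(z)=\prod_i(z-\lambda_i)$. Write $p_B(z)=\det(z-B)$, and let $\mathcal M_\Lambda$ be the set of $B\in\C^{n\times n}$ for which $q_\Lambda$ divides $p_B$. This article is about the size of
\[
\rho_2(A,\mathcal M_\Lambda)=\min_{B\in\mathcal M_\Lambda}\|A-B\|_2 .
\]
Here $\|\cdot\|_2$ is the spectral norm. The Frobenius norm is denoted by $\|\cdot\|_F$, singular values by $s_1\ge s_2\ge\cdots$, and the pseudoinverse by a dagger.

For $k=1$ the distance equals $s_n(A-\lambda_1)$. Malyshev \cite{malyshev} expressed it as the maximum of a singular value in the case of a double eigenvalue, and Gracia \cite{gracia} and Lippert \cite{lippert1} treated two arbitrary eigenvalues. Longer lists were studied by Ikramov and Nazari \cite{ikramov}, Lippert \cite{lippert2}, Mengi \cite{mengi}, Kressner et al.\ \cite{kmnt}, and Kokabifar, Loghmani and Karbassi \cite{klk}. For general $k$ these works give lower bounds in terms of a matrix of order $nk$ with $k(k-1)/2$ parameters, and the bounds are attained under additional assumptions. They do not reveal how the distance grows with $k$, or which long lists can be imposed on a typical matrix by a small perturbation.

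For a random matrix with entries of variance $1/n$, one eigenvalue inside the unit disc can be prescribed at a cost of about $1/n$. Editing the diagonal of a Schur form imposes any list, but its cost is the largest distance that an eigenvalue has to travel. This is of order one when, for instance, half of the eigenvalues are to coincide. For complex Gaussian entries and a $k$-fold zero eigenvalue, Klartag's waist inequality \cite{klartag} gives the bound $O(\sqrt{k/n})$, even in the Frobenius norm. This is again of order one when $k$ is proportional to $n$. The opposite phenomenon, that small noise destroys an atypical spectrum, is studied in \cite{sniady,gwz}.

It is shown here that a positive proportion of the spectrum can be prescribed exactly, at essentially the cost of a single eigenvalue, up to a sharp geometric threshold. Define $R(\Lambda)$ as the infimum of those $R>0$ for which there is a subharmonic function $\psi$ on $\C$ with
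\begin{equation}\label{defR}
\psi(z)+\log|q_\Lambda(z)|^2\le n(|z|^2-1)\ \text{ on }\C,\qquad\text{with equality for }|z|\ge R .
\end{equation}
This number has a simple meaning, although the proofs use only (\ref{defR}). Put mass $1/n$ at each $\lambda_i$ and let it spread until its density is $1/\pi$, the density of the circular law. The mass then fills a quadrature domain \cite{sakai,lp}, and $R(\Lambda)$ is the radius of the smallest disc about the origin that contains this domain.

Throughout, the entries of $A$ are independent copies of $x/\sqrt n$, where $\E x=0$, $\E|x|^2=1$, all moments of $x$ are finite, and either $x$ is real or $\E x^2=0$. An event holds \emph{with very high probability} if, for each $D$, it fails with probability at most $n^{-D}$ once $n$ is large. Our main result, Theorem \ref{main}, says that for fixed $\delta,\varepsilon>0$, with very high probability and for all lists at once,
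\begin{align*}
R(\Lambda)\le1-\delta\quad&\Longrightarrow\quad\rho_2(A,\mathcal M_\Lambda)\le n^{-1+\varepsilon},\\
R(\Lambda)\ge1+\delta\quad&\Longrightarrow\quad\rho_2(A,\mathcal M_\Lambda)\ge c(\delta)>0 .
\end{align*}
The second implication is proved in Section \ref{lower}. Section \ref{prop} contains a deterministic criterion for changing a characteristic polynomial by a very small perturbation. In Section \ref{const} many short Jordan chains are planted throughout the disc, and the criterion is then applied twice. The randomness of $A$ enters only through known resolvent estimates, chiefly those of Cipolloni, Erd\H{o}s and Xu \cite{cex}. The letters $c,C$ denote positive constants that do not depend on $n$ or $\Lambda$.

\section{Lower bounds for the optimal perturbation}\label{lower}

We first collect the facts about $A$ that will be needed. For $t>0$ put
\[
H_z(t)=(A-z)^*(A-z)+t^2,\qquad K_z(t)=(A-z)(A-z)^*+t^2 .
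\]
Let $\mu=\mu(z,t)$ be the positive solution of $\mu\,((t+\mu)^2+|z|^2)=t+\mu$, and set
\[
\ell(z,t)=\log\big((t+\mu)^2+|z|^2\big)-\mu^2,\qquad
V(z)=\begin{cases}|z|^2-1,&|z|\le1,\\ \log|z|^2,&|z|\ge1.\end{cases}
\]
The equation for $\mu$ gives $\mu\le1$, and $\mu\ge\sqrt{1-|z|^2}-t$ when $|z|\le1$. It also says that the expression for $\ell$ is stationary in $\mu$. Since $\ell(z,t)\to V(z)$ as $t\to0$, we obtain
\begin{equation}\label{ell}
\frac{\partial\ell}{\partial t}=2\mu,\qquad
\frac{\partial\ell}{\partial|z|^2}=1-\frac{t}{t+\mu},\qquad
0\le\ell(z,t)-V(z)\le2t .
\end{equation}

\begin{lemma}\label{known}
There is $\tau\in(0,1)$ with the following property. Fix $\delta\in(0,1)$, $\delta'\in(0,\tau]$ and a small $\theta\in(0,1/100]$. Put
\[
\eta=n^{-1+4\theta},\qquad P_z=\eta^2H_z(\eta)^{-1},\qquad P'_z=\eta^2K_z(\eta)^{-1}.
\]
Then with very high probability the following statements hold.

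$1.$ $\|A\|_2\le3$, and $s_n(A-z)\ge c_1=c_1(\delta')>0$ for all $|z|\ge1+\delta'$.

$2.$ For all $|z|\le1+\tau$ and $n^{-1}\le t\le1$,
\[
|t^2\tr H_z(t)^{-1}-nt\mu(z,t)|\le n^{\theta/4},\qquad
|\log\det H_z(t)-n\ell(z,t)|\le n^{\theta/4}.
\]

$3.$ For all $|z|,|w|\le1-\delta/10$,
\[
\tr(P_zP_w)+\tr(P'_zP'_w)\le n^{\theta/4}\,\frac{n\eta^2}{|z-w|^2}.
\]
\end{lemma}
\textbf{Proof.} These are known results written in our notation. The bound on $\|A\|_2$ is classical. The bound on $s_n(A-z)$ for $|z|=1+\delta'$ follows from the rigidity estimate \cite[Corollary 3.2]{cex}. The spectral radius of $A$ is at most $1+o(1)$ by \cite[Remark 2.2]{aek}, so the maximum principle for the resolvent extends this bound to $|z|\ge1+\delta'$.

The first estimate in part 2 is the averaged local law \cite[Theorem 3.1]{cex}, which goes back to \cite{byy}. It holds with an arbitrarily small exponent and for all $t>0$. Multiplying it by $2/t$ and integrating up to $t=n^2$ gives the second estimate, by (\ref{ell}).

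Part 3 is the bound (1.8) of \cite{cex} for the product of the imaginary parts of two resolvents; see Theorem 3.5 there. All the quantities have Lipschitz constants polynomial in $n$, so a union bound over a fine net makes the estimates simultaneous in $z,w,t$. $\qquad\square$

\medskip
A matrix with these three properties will be called \emph{typical}. The function $s\mapsto\log(s^2+t^2)$ has Lipschitz constant $1/t$. Hence Weyl's inequalities and (\ref{ell}) have the following consequence. If $A$ is typical, $\|B-A\|_2\le t$, $n^{-1}\le t\le1$ and $|z|\le1+\tau$, then the numbers $s_i=s_i(z-B)$ satisfy
\begin{gather}
\Big|\sum_i\log(s_i^2+t^2)-nV(z)\Big|\le\frac{n\|B-A\|_2}{t}+2nt+n^{\theta/4},\label{weyl1}\\
\sum_i\frac{t^2}{s_i^2+t^2}\le3(nt+n^{\theta/4}).\label{weyl2}
\end{gather}

\begin{theorem}\label{lowerthm}
For every $\delta>0$ there is $c>0$ such that, with very high probability, $\rho_2(A,\mathcal M_\Lambda)\ge c$ for all $\Lambda$ with $R(\Lambda)\ge1+\delta$.
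\end{theorem}
\textbf{Proof.} Take a small $\delta'<\min(\delta,\tau)/5$ and put $R=1+5\delta'$. Define
\[
g(z)=R^2-1+R^2\log\frac{|z|^2}{R^2}\quad(|z|\le R),\qquad g(z)=|z|^2-1\quad(|z|\ge R).
\]
This function is subharmonic and $g\le|z|^2-1$. On the circle $|z|=1+\delta'$ we have $g-V=-30\delta'^2+O(\delta'^3)$, so we may assume that $g<V-2\delta'^2$ there.

Let $A$ be typical. Suppose that $B\in\mathcal M_\Lambda$ and $\|B-A\|_2\le t^2$, where $t$ is a small constant, and put $f=n^{-1}\log|p_B|^2$. By (\ref{weyl1}), $f\le V+4t$ for $|z|\le1+\tau$. For $|z|\ge1+\delta'$ we have $s_n(z-B)\ge c_1/2$. Thus $f-V$ is harmonic there, including at infinity, and $f\ge V-4t-4t^2/c_1^2$ on $|z|=1+\delta'$. If $t$ is small enough, the maximum principle gives
\[
f\le V+\delta'^2\ \text{ on }\C,\qquad f\ge V-\delta'^2\ \text{ for }|z|\ge1+\delta'.
\]

Let $F=f-\delta'^2$ for $|z|\le1+\delta'$ and $F=\max(f-\delta'^2,g)$ elsewhere. The two definitions agree near the dividing circle. Moreover $F\le|z|^2-1$, with equality for $|z|\ge R$. The polynomial $q_\Lambda$ divides $p_B$ and has no zeros in $|z|\ge1+\delta'$, so $\psi=nF-\log|q_\Lambda|^2$ is subharmonic. Therefore $R(\Lambda)\le R<1+\delta$. $\qquad\square$

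\medskip
For every nonempty list there is also the elementary bound $\rho_2(A,\mathcal M_\Lambda)\ge s_n(A-\lambda_1)$. If $x$ is complex Gaussian and $\lambda_1$ is deterministic, then $\mathbb P(s_n(A-\lambda_1)\le t)\le n^2t^2$ by \cite{bkms}. In that case
\begin{equation}\label{one}
\rho_2(A,\mathcal M_\Lambda)\ge n^{-1-\varepsilon}\quad\text{with probability at least }1-n^{-2\varepsilon}.
\end{equation}

\section{Properties of the characteristic polynomial under small perturbations}\label{prop}

This section is deterministic, and $B$ is any matrix of order $n\ge2$. Put
\[
\kappa(B)=\min_{z\in\C}s_{n-1}(z-B).
\]
This is the spectral norm distance from $B$ to the derogatory matrices. We show first that $\kappa$ can be made at least polynomially large without changing the spectrum. We then show that the derivative of $B\mapsto p_B$ can be inverted with a loss that is polynomial in $n$ and $1/\kappa$.

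\begin{lemma}\label{reg}
Suppose that $\|B\|_2+\sigma\le6$ with $0<\sigma\le1$, and that the eigenvalues of $B$ are at mutual distance at least $\gamma\in(0,1]$. Then some matrix $B_1$ similar to $B$ satisfies
\[
\|B_1-B\|_F\le\sigma,\qquad\kappa(B_1)\ge\frac{\sigma^2}{56\,n^3\log(12/\gamma)} .
\]
\end{lemma}
\textbf{Proof.} Let $z_1,\ldots,z_n$ be the eigenvalues of $B$. Consider the compact set of matrices $M$ that are similar to $B$ and satisfy $\|M-B\|_F\le\sigma$. On it define
\[
F(M)=\sum_{j=1}^{n-1}\log\|G_j(M)\|_2^2,\qquad G_j(M)=\bigwedge\nolimits^j\prod_{i>j}(M-z_i).
\]
The exterior power $G_j(M)$ has rank one and trace $\prod_{a\le j<i}(z_a-z_i)$. Its norm therefore lies between $\gamma^{j(n-j)}$ and $12^{j(n-j)}$, and the oscillation of $F$ is at most $n^3\log(12/\gamma)$. Put $L^2=2n^3\log(12/\gamma)/\sigma^2$. Then $F(M)-L^2\|M-B\|_F^2$ attains its maximum at a point $B_1$ with $\|B_1-B\|_F<\sigma$.

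Work in an orthonormal basis in which $B_1$ is upper triangular with diagonal $z_1,\ldots,z_n$. Then $G_j(B_1)=uv^*$ with $u=e_1\wedge\cdots\wedge e_j$. Along the curve $M(\zeta)=e^{\zeta Y}B_1e^{-\zeta Y}$,
\[
\log\|G_j(M(\zeta))\|_2^2=\log\big\|(\textstyle\bigwedge^je^{\zeta Y})u\big\|^2+\log\big\|v^*\textstyle\bigwedge^je^{-\zeta Y}\big\|^2 .
\]
The second term is subharmonic in $\zeta$. At $\zeta=0$ the derivative $\partial\bar\partial$ of the first term equals $\sum_{a\le j<i}|Y_{ia}|^2$, and that of $\|M(\zeta)-B\|_F^2$ equals $\|[Y,B_1]\|_F^2$. Maximality now gives
\begin{equation}\label{lowerpart}
\|Y^-\|_F\le L\,\|[Y,B_1]\|_F\qquad\text{for all }Y,
\end{equation}
where $Y^-$ is the strictly lower triangular part of $Y$.

Let $\mathfrak b$ and $\mathfrak n$ be the spaces of upper and of strictly upper triangular matrices. The commutant $\mathcal C$ of $B_1$ has dimension $n$ and lies in $\mathfrak b$. Hence $Y\mapsto[Y,B_1]$ maps $\mathfrak b$ onto $\mathfrak n$. For a strictly lower triangular $Z$, the functional $Y\mapsto\tr([Y,B_1]Z)$ on $\mathfrak b$ has norm
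\[
\operatorname{dist}_F([B_1,Z],\mathfrak n)=\min_{Y'\in\mathfrak b}\|[B_1,Z+Y']\|_F\ge\|Z\|_F/L ,
\]
by (\ref{lowerpart}). By duality, every $N\in\mathfrak n$ has a preimage in $\mathfrak b$ of norm at most $L\|N\|_F$. Apply this to $N=[Y-Y^-,B_1]$, whose norm is at most $(1+12L)\|[Y,B_1]\|_F$. The result is
\[
\operatorname{dist}_F(Y,\mathcal C)\le14L^2\|[Y,B_1]\|_F\qquad\text{for all }Y .
\]

Finally, take a derogatory matrix at distance $\kappa(B_1)$ from $B_1$. Its commutant has dimension greater than $n$, so it contains a matrix $Y\perp\mathcal C$ with $\|Y\|_F=1$. For this matrix $\|[Y,B_1]\|_F\le2\kappa(B_1)$. Thus $1\le28L^2\kappa(B_1)$. $\qquad\square$

\medskip
The next proof compares a smooth and a holomorphic solution of a B\'ezout equation. This device is familiar from the $\bar\partial$ approach to the corona theorem \cite{hormander2}.

\begin{lemma}\label{division}
Suppose that $\|B\|_2\le6$ and $\kappa(B)\ge\kappa$, where $0<\kappa\le1$. Let $h$ be a polynomial of degree less than $n$ with $|h(z)|\le\alpha\|\adj(z-B)\|_F$ for $|z|\le7$. Then there is a matrix $X$ such that
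\[
\tr(\adj(z-B)X)=h(z)\ \text{ for all }z,\qquad\|X\|_F\le Cn\alpha/\kappa^2 ,
\]
where $C$ is an absolute constant.
\end{lemma}
\textbf{Proof.} Let $\mathcal C$ be the algebra of polynomials in $B$, with the Frobenius norm. Define
\[
S_z:\mathcal C\to\mathcal C,\ \ S_zY=(z-B)Y,\qquad
\mathcal A_z:\mathcal C\oplus\C\to\mathcal C,\ \ \mathcal A_z(Y,a)=S_zY+aI .
\]
We claim that, for every $z$,
\begin{equation}\label{control}
\|(\mathcal A_z\mathcal A_z^*)^{-1}\|\le K:=1+10n/\kappa^2 .
\end{equation}

Let $u_i,v_i$ be the left and right singular vectors of $z-B$. For $Y\in\mathcal C$ we have
\[
2\|S_zY\|_F^2=\|(z-B)Y\|_F^2+\|Y(z-B)\|_F^2=\sum_{i,j}(s_i^2+s_j^2)|v_i^*Yu_j|^2 .
\]
This is at least $\kappa^2\|Y\|_F^2$ when $v_n^*Yu_n=0$. So $S_z$ has at most one singular value below $\kappa/\sqrt2$.

Let $\varphi$ be a functional of norm one on $\mathcal C$, and put $e=\|\varphi S_z\|$. Then $s_n(z-B)\le s_{\min}(S_z)\le e$. The functional $\varphi_0(Y)=v_n^*Yv_n$ satisfies $\|\varphi_0\|\le1$, $\|\varphi_0S_z\|\le e$ and $\varphi_0(I)=1$. Write $\varphi_0=a\varphi+\varphi_1$ with $\varphi_1\perp\varphi$, so that $|a|\le1$ and $\|\varphi_1S_z\|\le2e$. If $\varphi_1\ne0$, testing $S_z$ on the plane spanned by $\varphi$ and $\varphi_1$ gives $\kappa^2/2\le e^2+4e^2/\|\varphi_1\|^2$. Hence $\|\varphi_1\|\le\sqrt{10}\,e/\kappa$ in all cases, and
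\[
1=\varphi_0(I)\le|\varphi(I)|+\sqrt{10n}\,e/\kappa\le\sqrt K\,\big(|\varphi(I)|^2+e^2\big)^{1/2}=\sqrt K\,\|\varphi\mathcal A_z\| .
\]
This proves (\ref{control}).

The right inverse $\mathcal A_z^\dagger=\mathcal A_z^*(\mathcal A_z\mathcal A_z^*)^{-1}$ is therefore smooth in $z$ and has norm at most $\sqrt K$. Its derivative
\[
\bar\partial\mathcal A_z^\dagger=(I-\mathcal A_z^\dagger\mathcal A_z)(\partial\mathcal A_z)^*(\mathcal A_z\mathcal A_z^*)^{-1}
\]
has norm at most $K$. The kernel of $\mathcal A_z$ is spanned by the nonzero vector $(\adj(z-B),-p_B(z))$. For a polynomial $g$ write $g(B)=(z-B)G(z)+g(z)I$, where $G$ is a polynomial with values in $\mathcal C$. Then
\[
\mathcal A_z^\dagger g(B)=(G(z),g(z))+\beta(z)\,(\adj(z-B),-p_B(z))
\]
for a smooth scalar function $\beta$. Consequently
\[
|g-\beta p_B|\le\sqrt K\,\|g(B)\|_F,\qquad|\bar\partial\beta|\,\|\adj(z-B)\|_F\le K\|g(B)\|_F .
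\]
On $|z|=7$ we have $|h/p_B|\le\alpha\|(z-B)^{-1}\|_F\le\alpha\sqrt n$. Write $g=(g-\beta p_B)+\beta p_B$ and apply Green's formula to the second part. This gives
\[
\Big|\frac1{2\pi\mathrm i}\oint_{|z|=7}\frac{gh}{p_B}\,dz\Big|\le\big(7\sqrt{nK}+49K\big)\,\alpha\,\|g(B)\|_F .
\]
So the integral equals $\tr(g(B)X)$ for a matrix $X$ with $\|X\|_F\le Cn\alpha/\kappa^2$. Taking $g(z)=z^j$ for $j\ge0$ shows that $\tr((z-B)^{-1}X)$ and $h/p_B$ have the same expansion at infinity. $\qquad\square$

\medskip
The two lemmas combine into a criterion that does not involve $\kappa$. For $\omega>0$ put
\[
D_\omega(z;B)=\prod_{i=1}^n\max\big(s_i(z-B),\omega\big).
\]

\begin{theorem}\label{crit}
There is an absolute constant $\omega_0>0$ with the following property. Let $\|B\|_2\le5$ and $0<\omega\le\min(\omega_0,1/n)$. Suppose that, for each $|z|\le7$, at most $\nu$ singular values of $z-B$ are less than $\omega$. If $h$ is a polynomial of degree less than $n$ and
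\[
|h(z)|\le\omega^{40(\nu+1)}D_\omega(z;B)\qquad(|z|\le7),
\]
then $p_{B+\Delta}=p_B+h$ for some $\Delta$ with $\|\Delta\|_2\le\omega$.
\end{theorem}
\textbf{Proof.} We may assume that $\nu\le n$. Put $\gamma=\exp(-\omega^{-3})$. Move the diagonal entries of a Schur form of $B$, one after another and each by at most $2n\gamma$, so that they become $\gamma$-separated. On $|z|\le7$ this changes $p_B$ by at most $2n^2\gamma\,13^n$. For small $\omega_0$ this is less than $\omega^{40(n+1)+n}\le\omega^{40(\nu+1)}D_\omega(z;B)$.

Now apply Lemma \ref{reg} with $\sigma=\omega/(4n)$. We obtain $B_1$ with $\|B_1-B\|_2\le\omega/(2n)$ and $\kappa(B_1)\ge\kappa:=\omega^{11}$. The polynomial $h_1=p_B+h-p_{B_1}$ satisfies $|h_1|\le2\omega^{40(\nu+1)}D_\omega(z;B)$ on $|z|\le7$.

If $s_i(z-B)\ge\omega$, then $s_i(z-B_1)\ge(1-\frac1{2n})s_i(z-B)$. For the remaining indices $i\le n-1$ we use $s_i(z-B_1)\ge\kappa$. Since $s_n(z-B)\le12$,
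\[
\|\adj(z-B_1)\|_2=\prod_{i\le n-1}s_i(z-B_1)\ge\kappa^\nu D_\omega(z;B)/24\qquad(|z|\le7).
\]
Let $M$ lie in the ball $\|M-B_1\|_F<\kappa/(2n)$. Then $\kappa(M)\ge\kappa/2$ and $\|\adj(z-M)\|_2\ge\frac12\|\adj(z-B_1)\|_2$. By Lemma \ref{division}, the map $X\mapsto\tr(\adj(z-M)X)$ is onto the polynomials of degree less than $n$. The preimage $X(M)$ of $h_1$ with least norm thus depends smoothly on $M$, and
\[
\|X(M)\|_F\le Cn\,\omega^{40(\nu+1)}\kappa^{-\nu-2}\le\kappa/(4n).
\]
The solution of $M'(t)=-X(M(t))$ with $M(0)=B_1$ therefore stays in the ball for $0\le t\le1$. Along it $\frac{d}{dt}p_{M(t)}=h_1$. Take $\Delta=M(1)-B$. $\qquad\square$

\section{Construction of the perturbation}\label{const}

Fix $\delta\in(0,1)$ and a small $\theta\in(0,1/100]$. Let $A$ be typical, with $\delta'=\tau$, and let $n$ be large. Recall that $\eta=n^{-1+4\theta}$, and put
\[
b=n^{-1/2+\theta},\qquad m=\lceil\log^2n\rceil,\qquad N=\lfloor(1-\delta/5)/b\rfloor .
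\]
The \emph{nodes} $z_1,\ldots,z_J$ are the zeros of
\[
f(z)=\prod_{j=1}^N\big(z^j-(jb)^j\big).
\]
They are $b$-separated and $J\le b^{-2}$. The distance $d(z)$ from $z$ to the nearest node is at most $5b$ when $|z|\le Nb$. Let $r=Lb$, where $L\ge5$ is an absolute constant to be fixed in Lemma \ref{collapse}. With $S$ the upper shift matrix of order $m$, define
\[
T=\bigoplus_{a=1}^J(z_aI_m+rS),\qquad\text{so that }p_T=f^m .
\]
We shall plant $T$ in $A$, then move most eigenvalues of $T$ to the origin, and finally impose $\Lambda$. The first step uses a standard estimate for Gaussian matrices.

\begin{lemma}\label{gauss}
Let $Z$ have at most $n$ independent centered complex Gaussian columns in $\C^n$, with covariance matrices $\Sigma_i$. Suppose that $\tr\Sigma_i\le\alpha$ for all $i$ and $\|\sum_i\Sigma_i\|_2\le\beta$. Then
\[
\E\|Z\|_2\le C\sqrt{(\alpha+\beta)\log n},\qquad
\E\|Z^*Z-\E Z^*Z\|_2\le C\sqrt{\beta(\alpha+\beta)}\,\log n .
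\]
\end{lemma}
\textbf{Proof.} Every centered Gaussian matrix $Y$ with at most $n$ rows and columns satisfies
\[
\E\|Y\|_2\le C\sqrt{\log n}\,\max\big(\|\E YY^*\|_2,\|\E Y^*Y\|_2\big)^{1/2};
\]
see \cite[Theorem 4.1.1]{tropp}. This gives the first bound. Let $Z'$ be an independent copy of $Z$. The matrices $Z^*Z-Z'^*Z'$ and $Z^*Z'+Z'^*Z$ have the same law. By Jensen's inequality, the second expectation is thus at most $2\E\|Z^*Z'\|_2$. Applying the displayed bound conditionally on $Z'$, we get
\[
\E\|Z^*Z'\|_2\le C\sqrt{\log n}\ \E\Big(\max_i\|\Sigma_i^{1/2}Z'\|_F+\sqrt\beta\,\|Z'\|_2\Big).
\]
Each $\Sigma_i^{1/2}Z'$ is a centered Gaussian vector with mean square norm at most $\alpha\beta$. The expected maximum is therefore at most $C\sqrt{\alpha\beta\log n}$. $\qquad\square$

\begin{lemma}\label{chains}
There are an $n\times mJ$ matrix $X$, with all singular values in $[1,n]$, and a matrix $B_0$ such that
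\[
B_0X=XT,\qquad\|B_0-A\|_2\le n^{-1+5\theta}(\log n)^C .
\]
\end{lemma}
\textbf{Proof.} \textit{Step $1$. Removal of crowded directions.} Let $P_a$ be the mean of $P_z$ over the circle $|z-z_a|=r$, and let $P'_a=P'_{z_a}$. By part 2 of Lemma \ref{known}, the traces of $P_a$ and $P_a'$ lie between $cn^{4\theta}$ and $Cn^{4\theta}$. Only $O(1)$ nodes are within $4r$ of $z_a$, and the sum of $|z_a-z_{a'}|^{-2}$ over the others is $O(b^{-2}\log n)$. Part 3 of that lemma then gives, for every $a$,
\[
\sum_{a'}\big(\tr(P_aP_{a'})+\tr(P'_aP'_{a'})\big)\le Cn^{4\theta}+Cn^{6\theta+\theta/4}\log n\le n^{13\theta/2}.
\]
Let $\Pi$ and $\Pi'$ be the spectral projections of $\sum_aP_a$ and $\sum_aP'_a$ for the interval $[0,n^{3\theta}]$. It follows that
\begin{equation}\label{loss}
\tr(P_a(I-\Pi))\le n^{7\theta/2},\qquad\tr(P'_a(I-\Pi'))\le n^{7\theta/2}.
\end{equation}

Let $U_a$ be the spectral projection of $P'_a$ for $[n^{-2\theta},1]$, so that $U_a\le n^{2\theta}P'_a$. With $t=n^\theta\eta$ we have
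\[
\tr(P'_a(I-U_a))\le2n^{-2\theta}\,t^2\tr K_{z_a}(t)^{-1}\le Cn^{3\theta}.
\]
Define the weights $W_a=(1-\frac1n)\Pi'U_a\Pi'+\frac1nI$. They satisfy $\frac1nI\le W_a\le I$ and
\begin{equation}\label{weights}
\tr W_a\le Cn^{6\theta},\qquad\Big\|\sum_aW_a\Big\|_2\le2n^{5\theta},\qquad\tr(P'_a(I-W_a))\le Cn^{7\theta/2}.
\end{equation}
For the last bound use $I-\Pi'U_a\Pi'\le3(I-\Pi')+2(I-U_a)$.

\medskip
\textit{Step $2$. Analytic approximate eigenvectors.} Fix a node, write $W=W_a$ and $z=z_a+r\zeta$, and consider the $2n\times n$ matrix
\[
G(\zeta)=\begin{bmatrix}I\\ \eta^{-1}W^{-1/2}(A-z)\end{bmatrix}.
\]
Note that
\[
\det(G^*G)=\frac{\det((A-z)(A-z)^*+\eta^2W)}{\det(\eta^2W)} .
\]
Let $\mathcal E$ be the mean of $\log\det(G^*G)$ over $|\zeta|=1$ minus its value at $\zeta=0$. On the circle the numerator is at most $\det K_z(\eta)$. At the center it equals $\det K_{z_a}(\eta)\det(I-Y)$, where $Y=(P'_a)^{1/2}(I-W)(P'_a)^{1/2}$. Since $0\le Y\le1-1/n$, we have $-\log\det(I-Y)\le2\log n\,\tr Y$. By (\ref{ell}), the mean of $\ell(\cdot,\eta)$ over the circle exceeds its central value by at most $r^2+C\eta r$. Part 2 of Lemma \ref{known} and (\ref{weights}) now yield
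\begin{equation}\label{energy}
\mathcal E\le nr^2+Cn\eta r+2n^{\theta/4}+Cn^{7\theta/2}\log n\le Cn^{7\theta/2}\log n .
\end{equation}

On $|\zeta|=1$ the matrix $G^*G$ is a positive definite trigonometric polynomial. By the matrix Fej\'er--Riesz theorem \cite{rosenblum} it equals $M^*M$ there, for a matrix polynomial $M(\zeta)$ that is invertible on the closed unit disc. The analytic function
\[
\Theta(\zeta)=G(\zeta)M(\zeta)^{-1}=\sum_{i\ge0}\Theta_i\zeta^i,\qquad
\Theta_i=\begin{bmatrix}\Phi_i\\ \eta^{-1}W^{-1/2}\Psi_i\end{bmatrix},
\]
is an isometry on the circle, so $\sum_i\Theta_i^*\Theta_i=I$. As $\log|\det M|$ is harmonic, $\log\det(\Theta_0^*\Theta_0)=-\mathcal E$. Therefore
\begin{equation}\label{tail}
\sum_{i\ge1}\|\Phi_i\|_F^2\le\tr(I-\Theta_0^*\Theta_0)\le\mathcal E .
\end{equation}
Comparing coefficients, with $\Phi_{-1}=0$, and using $(G^*G)^{-1}\le P_z$, we also find
\begin{equation}\label{coeff}
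(A-z_a)\Phi_i-r\Phi_{i-1}=\Psi_i,\qquad\Psi_i\Psi_i^*\le\eta^2W_a,\qquad\sum_i\Phi_i\Phi_i^*\le P_a .
\end{equation}

The orthogonal projection onto the range of $\Theta_0$ has upper left block $(G(0)^*G(0))^{-1}$. It exceeds $\Theta_0\Theta_0^*$ by a positive semidefinite matrix of trace at most $\mathcal E$. Moreover
\[
\tr(G(0)^*G(0))^{-1}=\tr\Big(\eta^2W\big((A-z_a)(A-z_a)^*+\eta^2W\big)^{-1}\Big)\ge\tr(WP'_a).
\]
Together with (\ref{loss})--(\ref{coeff}), this shows that
\begin{equation}\label{head}
\|\Pi\Phi_0\|_F^2\ge\tr(WP'_a)-\mathcal E-n^{7\theta/2}\ge cn^{4\theta}.
\end{equation}

\medskip
\textit{Step $3$. Choice of the chains.} Denote the coefficients at the node $z_a$ by $\Phi_{a,i}$ and $\Psi_{a,i}$. Take independent standard complex Gaussian vectors $y_{a,i}\in\C^n$ for $0\le i<m$. Let $X$ and $E$ be the matrices with columns
\[
x_{a,i}=\sum_{p=0}^i\Phi_{a,p}\,y_{a,i-p},\qquad e_{a,i}=\sum_{p=0}^i\Psi_{a,p}\,y_{a,i-p}.
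\]
By (\ref{coeff}), $AX-XT=E$. Split $X=\sum_{p<m}X_p$ and $E=\sum_{p<m}E_p$ according to the index $p$. Each $X_p$ and each $E_p$ has independent Gaussian columns, so Lemma \ref{gauss} applies.

For $Z=\Pi X_0$ we may take $\alpha=Cn^{4\theta}$ and $\beta=mn^{3\theta}$. The matrix $\E Z^*Z$ is diagonal, with entries at least $cn^{4\theta}$ by (\ref{head}), while $\E\|Z^*Z-\E Z^*Z\|_2=o(n^{4\theta})$. For $\Pi X_p$ with $p\ge1$ we may take $\alpha=Cn^{7\theta/2}\log n$, by (\ref{tail}), and the same $\beta$. Thus $\sum_{p\ge1}\E\|\Pi X_p\|_2=o(n^{2\theta})$. By (\ref{weights}) and (\ref{coeff}), we also have $\E\|E\|_2\le\eta n^{3\theta}(\log n)^C$ and $\E\|X\|_F^2\le CmJn^{4\theta}=o(n^2)$.

Markov's inequality now provides a choice of the vectors $y_{a,i}$ for which
\[
s_{\min}(X)\ge s_{\min}(\Pi X)\ge cn^{2\theta},\qquad\|X\|_2\le n,\qquad\|E\|_2\le\eta n^{3\theta}(\log n)^C .
\]
The matrix $B_0=A-EX^\dagger$ has the required properties. $\qquad\square$

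\medskip
Apply the block of $z-T$ at the nearest node $z_a$ to the vector $(1,\zeta,\ldots,\zeta^{m-1})^T$, where $\zeta=(z-z_a)/r$. This gives
\begin{equation}\label{small}
s_{\min}(z-T)\le(d(z)/r)^m,\qquad\text{and hence}\qquad s_n(z-B_0)\le n\,(d(z)/r)^m .
\end{equation}
These small singular values allow us to make the characteristic polynomial almost exponentially smaller than its usual size.

\begin{lemma}\label{collapse}
There is a matrix $B$ with $\|B-A\|_2\le n^{-1+6\theta}$ such that
\[
|p_B(z)|^2\le\exp\big(nV(z)-n^{1-2\theta}\big)\qquad\text{for }|z|\le1-3\delta/5 .
\]
\end{lemma}
\textbf{Proof.} Put $N_1=\lfloor(1-2\delta/5)/b\rfloor$. Let $g$ be obtained from $f$ by replacing the factor $z^j-(jb)^j$ by $z^j$ for $m<j\le N_1$. We compare both polynomials with $M(z)=\prod_{j=1}^N\max(|z|,jb)^j$.

We have $|f|=M\prod_j|1-t_j|$, where $t_j=(z/jb)^{\pm j}$ and the sign is chosen so that $|t_j|\le1$. With $y=|z|/b$,
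\[
|t_j|\le e^{-(j-y)}\quad(j\ge y),\qquad|t_j|\le e^{-\min(j,\,y-j)/2}\quad(j\le y).
\]
Thus $\sum_j|t_j|\le C$, and so $|f|,|g|\le CM$.

For $|w|\le1$, the number $|1-w^j|$ is at least $c\min(1,j\,d_j)$, where $d_j$ is the distance from $w$ to the $j$th roots of unity. It follows that $|1-t_j|\ge c\min(1,d(z)/b)$ for every $j$. It also follows that $|1-t_j|\ge c$ unless $|y-j|<1/2$, which happens for at most one $j$. Using $\sum_j|t_j|\le C$ again, we get $|f|\ge cM\min(1,d/b)$. For $|z|\le Nb$ this gives $|f|\,r/d\ge cLM$. All these constants are absolute, and we fix $L$ so large that
\begin{equation}\label{fg}
M,\ |f|,\ |g|\ \le\ \tfrac12F\qquad(|z|\le Nb),\qquad\text{where }F=|f|\,r/d .
\end{equation}
At the nodes $F$ is defined by continuity.

We now apply Theorem \ref{crit} to $T$, with $\omega=n^{-3}$ and $h=g^m-f^m$. A block of $z-T$ with $|z-z_a|\ge r$ has an inverse of norm at most $m/r$. Every other block has a triangular submatrix of order $m-1$ whose inverse has norm at most $m/r$, and there are only $O(1)$ such blocks. So we may take $\nu=O(1)$.

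For $|z|\le Nb$, (\ref{small}) gives $D_\omega(z;T)\ge\omega F^m$, while $|h|\le2^{1-m}F^m$ by (\ref{fg}). For $|z|\ge Nb$ we have
\[
|f/g-1|\le C\sum_{j>m}(N_1/N)^j\le Ce^{-cm},
\]
and so $|h|\le Cme^{-cm}|f|^m\le Cme^{-cm}D_\omega(z;T)$. Since $m\ge\log^2n$, the hypothesis of Theorem \ref{crit} holds. We obtain $T'$ with $\|T'-T\|_2\le n^{-3}$ and $p_{T'}=g^m$.

Put $B=B_0+X(T'-T)X^\dagger$. Then $\|B-B_0\|_2\le n^{-2}$ and $BX=XT'$. The matrices $B$ and $B_0$ induce the same map on the quotient by the range of $X$, so $p_B=p_{B_0}\,(g/f)^m$. Use (\ref{weyl1}) for $B_0$ with $t=n^{-1/2}$, and estimate the smallest singular value separately by (\ref{small}). For $|z|\le Nb$ this gives
\[
|p_B(z)|\le n^{3/2}\exp\big(\tfrac n2V(z)+Cn^{3/5}\big)\,\big(|g(z)|/F(z)\big)^m .
\]
If $|z|\le1-3\delta/5$, each $j$ with $1-\delta/2\le jb\le N_1b$ contributes to $|g|/M$ a factor $(|z|/jb)^j\le e^{-c/b}$. There are at least $c/b$ such indices. Hence $|g|/F\le C\exp(-cn^{1-2\theta})$, and the lemma follows because $m\to\infty$. $\qquad\square$

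\medskip
The matrix $B$ does not depend on $\Lambda$. The last step is an interpolation by the standard method of cutoff and correction. It uses H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}: if $\varphi$ is subharmonic on $\C$ and $\int|v|^2e^{-\varphi}<\infty$, then $\bar\partial u=v$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|v|^2e^{-\varphi}$.

\begin{lemma}\label{impose}
If $B$ is the matrix of Lemma \ref{collapse} and $R(\Lambda)\le1-\delta$, then $\rho_2(B,\mathcal M_\Lambda)\le\exp(-n^{1/3})$.
\end{lemma}
\textbf{Proof.} Take $\psi$ as in (\ref{defR}) with $R=1-4\delta/5$. The zeros of $q_\Lambda$ lie in $|z|<R$. Put $\varphi=\psi$ for $|z|<1$ and $\varphi=nV-\log|q_\Lambda|^2$ for $|z|>R$. Then $\varphi$ is well defined and subharmonic, and $|q_\Lambda|^2e^{-nV}\le e^{-\varphi}$, with equality for $|z|\ge R$.

Let $\chi$ be a fixed smooth function that equals $1$ for $|z|\le R$ and $0$ for $|z|\ge1-3\delta/5$. Solve $\bar\partial u=p_B\,\bar\partial\chi/q_\Lambda$ by H\"ormander's theorem. The function $h_0=\chi p_B-q_\Lambda u$ is entire, and Lemma \ref{collapse} gives
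\[
\int_\C|h_0|^2e^{-nV}(1+|z|^2)^{-2}\le C\exp(-n^{1-2\theta}).
\]
So $h_0$ is a polynomial of degree at most $n$. The mean value inequality on discs of radius $1/n$ yields
\begin{equation}\label{hzero}
|h_0(z)|^2\le Cn^2\exp\big(nV(z)-n^{1-2\theta}\big)\qquad(|z|\le7).
\end{equation}
In particular, the coefficient $a$ of $z^n$ in $h_0$ satisfies $|a|^2\le Cn^2\exp(-n^{1-2\theta})$. In $|z|<R$ the function $u$ is holomorphic and $p_B-h_0=q_\Lambda u$. Hence $q_\Lambda$ divides the monic polynomial
\[
\frac{p_B-h_0}{1-a}=p_B+h,\qquad\text{where }h=\frac{a\,p_B-h_0}{1-a}\ \text{ has degree less than }n .
\]

It remains to check the hypothesis of Theorem \ref{crit} for $B$, $h$ and $\omega=\exp(-n^{1/3})$. Let $t=n^{-1/2}$, $|z|\le1+\tau$ and $s_i=s_i(z-B)$. By (\ref{weyl2}), at most $C\sqrt n$ of the $s_i$ are less than $t$, and $\sum_{s_i\ge t}\log(1+t^2/s_i^2)\le C\sqrt n$. Together with (\ref{weyl1}), this gives
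\begin{equation}\label{Dlow}
\log D_\omega(z;B)^2\ge nV(z)-Cn^{5/6}.
\end{equation}
For $|z|\ge1+\tau$ we have $s_n(z-B)\ge c_1/2$, so $D_\omega(z;B)=|p_B(z)|$. The function $\log|p_B|^2-nV$ is harmonic there, including at infinity. Hence (\ref{Dlow}) holds for all $z$, and we may take $\nu\le C\sqrt n$.

By (\ref{hzero}), (\ref{Dlow}) and $|p_B|\le D_\omega$, we get $|h|\le\exp(-n^{1-2\theta}/3)\,D_\omega$ on $|z|\le7$. This suffices, because $\omega^{40(\nu+1)}\ge\exp(-Cn^{5/6})$. $\qquad\square$

\medskip
Choosing $\theta<\varepsilon/6$ and collecting Theorem \ref{lowerthm} and Lemmas \ref{known}, \ref{collapse} and \ref{impose}, we arrive at the main result.

\begin{theorem}\label{main}
Let the entries of the $n\times n$ matrix $A$ be independent copies of $x/\sqrt n$. Assume that $\E x=0$, $\E|x|^2=1$, all moments of $x$ are finite, and either $x$ is real or $\E x^2=0$. For every $\delta\in(0,1)$ there is $c>0$ such that, for every $\varepsilon>0$, the following statements hold with very high probability, simultaneously for all lists $\Lambda$ of at most $n$ complex numbers.

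$1.$ If $R(\Lambda)\le1-\delta$, then $\rho_2(A,\mathcal M_\Lambda)\le n^{-1+\varepsilon}$. Moreover, there is a single complex matrix $B$ with $\|B-A\|_2\le n^{-1+\varepsilon}$ that lies within $\exp(-n^{1/3})$ of all these sets $\mathcal M_\Lambda$.

$2.$ If $R(\Lambda)\ge1+\delta$, then $\rho_2(A,\mathcal M_\Lambda)\ge c$.
\end{theorem}

\section{Conclusion}

For the random matrices of Theorem \ref{main}, the size of the distance to the matrices with prescribed eigenvalues is governed by the single number $R(\Lambda)$. The distance is at most $n^{-1+\varepsilon}$ when $R(\Lambda)\le1-\delta$, however the eigenvalues are clustered, and it is bounded away from zero when $R(\Lambda)\ge1+\delta$. For complex Gaussian entries and a deterministic nonempty list in the first range, (\ref{one}) shows that the distance is $n^{-1+o(1)}$ in probability. In that case the simplest of the lower bounds in \cite{klk} already has the correct exponent.

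The window $|R(\Lambda)-1|<\delta$ is not covered. Comparing the Riesz masses of the two sides of (\ref{defR}) gives $R(\Lambda)\ge\sqrt{k/n}$. Thus part 1 concerns lists with $k\le(1-\delta)^2n$ and does not include complete spectra. The perturbations constructed here are complex even when $A$ is real.

\section{Applications and examples}

The radius $R(\Lambda)$ is easy to handle in the situations that motivated the nearness problem. For $\lambda\in\C$ and $k\ge1$ put $t=n|z-\lambda|^2/k$, and define
\[
w_{\lambda,k}(z)=k\,(t-1-\log t)\quad(t\le1),\qquad w_{\lambda,k}(z)=0\quad(t\ge1).
\]
The function $\psi_{\lambda,k}=n(|z|^2-1)-k\log|z-\lambda|^2-w_{\lambda,k}$ is subharmonic on $\C$ and harmonic in the disc $|z-\lambda|<\sqrt{k/n}$.

\medskip
\textbf{An eigenvalue of high multiplicity.} Let $\Lambda$ consist of $k$ copies of $\lambda$. The function $\psi_{\lambda,k}$ shows that $R(\Lambda)\le|\lambda|+\sqrt{k/n}$. Conversely, any $\psi$ in (\ref{defR}) is at most $\psi_{\lambda,k}$ on the boundary of the disc above, and hence inside it. So equality in (\ref{defR}) fails throughout that disc, and
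\[
R(\Lambda)=|\lambda|+\sqrt{k/n}.
\]
Fix $|\lambda|<1$ and $\varepsilon\in(0,1)$. By Theorem \ref{main}, the largest algebraic multiplicity that $\lambda$ can acquire under a perturbation of norm $n^{-1+\varepsilon}$ is $((1-|\lambda|)^2+o(1))\,n$ in probability. No perturbation whose norm tends to zero achieves a larger proportion.

\medskip
\textbf{Inverse eigenvalue problem.} For an arbitrary list, the average $\psi=k^{-1}\sum_i\psi_{\lambda_i,k}$ gives
\[
R(\Lambda)\le\max_i|\lambda_i|+\sqrt{k/n}.
\]
Thus, with very high probability, any $k$ numbers of modulus at most $1-\sqrt{k/n}-\delta$ are eigenvalues of a matrix within $n^{-1+\varepsilon}$ of $A$. The case of equal numbers shows that the radius $1-\sqrt{k/n}$ cannot be increased by a fixed amount.

\begin{example}
Let $\Lambda$ consist of $\lfloor n/5\rfloor$ copies of $1/2$ and as many copies of $-1/2$. The two functions $w_{\pm1/2,\lfloor n/5\rfloor}$ have disjoint supports, and subtracting their sum from $n(|z|^2-1)-\log|q_\Lambda|^2$ gives $R(\Lambda)\le1/2+1/\sqrt5<0.95$. This list can therefore be imposed at cost $n^{-1+\varepsilon}$. If all these eigenvalues are placed at $1/2$ instead, then $R(\Lambda)\to1/2+\sqrt{2/5}>1.13$, and the cost stays bounded away from zero.
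\end{example}

\textbf{Low-rank approximation.} Prescribing zero eigenvalues was suggested in \cite{klk} as a way to reduce the rank. For any fixed $\alpha<1$, Theorem \ref{main} produces a zero eigenvalue of algebraic multiplicity at least $\lfloor\alpha n\rfloor$ at cost $n^{-1+\varepsilon}$. By part 2 of Lemma \ref{known}, however, $A$ has only $O(n^\varepsilon)$ singular values below $n^{-1+\varepsilon}$. The perturbed matrix therefore has rank $n-O(n^\varepsilon)$, and nearly all of its zero eigenvalues belong to long Jordan blocks.

\end{document}
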